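# The exact gain of adaptive data collection for multi-class Naïve Bayes classifiers with collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

When several classification tasks share a pool of noisy predictors, the error rate depends on how the predictors are assigned. Manino, Tran-Thanh and Jennings showed that uncertainty sampling at least doubles the error exponent of uniform allocation. Their analysis requires two classes, symmetric errors, infinitely many tasks and no collisions, meaning that the most uncertain task can always be labelled again. In this paper we determine the best exponent over all policies for any number of classes, any distribution of positive confusion matrices and any number $M$ of tasks, when each predictor labels $Q$ distinct tasks. A weighted form of uncertainty sampling attains this exponent, whereas the usual form can miss it. For symmetric predictors the usual form is optimal, and it multiplies the exponent of uniform allocation by a factor between $2M/(M+Q)$ and $M/Q$. Both constants are sharp. We then let the number of tasks grow and find the optimal exponent in two further cases: symmetric predictors of varying accuracy, and identical, possibly biased predictors working on tasks of hidden difficulty.

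Keywords: classification, Naïve Bayes, crowdsourcing, active learning, error exponents

## 1. Introduction

A common way to classify an object is to ask several imperfect predictors and combine their answers. Radiologists reading scans, inspectors grading samples and crowdworkers tagging images are all used in this way. In each case many objects compete for the same predictors. Moreover, a predictor handles several objects in one session and cannot give two independent opinions on the same one.

The combination step is well understood. Berend and Kontorovich [1] bound the error of the Naïve Bayes rule, and Gao et al. [6] find its exact exponent in the multi-class model of Dawid and Skene [4]. Less is known about deciding who labels what. Karger et al. [7] show that adaptivity improves the minimax budget by at most a constant factor, while Khetan and Oh [8] obtain larger gains when the tasks differ in difficulty.

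The closest work to ours is that of Manino et al. [10]. With $R$ labels per task, they write the error as $\exp(-cR)$ and compare the constants of uncertainty sampling and uniform allocation. Their main result (Theorem 7 therein) is $c_{ada}\ge 2c_{uni}$. It concerns binary tasks and symmetric predictors, in the limit of infinitely many tasks and in the absence of collisions. They examine collisions by simulation, and leave non-binary tasks and unequal difficulties as open problems.

The question can also be posed as active hypothesis testing with a fixed horizon. There, Nitinawarat et al. [11] give upper and lower bounds on the adaptive exponent, which do not match in general. Tsopelakos and Fellouris [14] obtain asymptotically optimal rules for sampling several binary streams at a time, but their objective is the expected length of a test that may stop at a random time.

We make the following contributions. First, we find the optimal exponent for $K$ classes, $M$ tasks, $Q$ labels per predictor and random confusion matrices, and give a simple policy that attains it (Theorems 1 and 2). Second, we show that ordinary uncertainty sampling is optimal for symmetric predictors, but not in general (Theorems 3 and 4). Third, for symmetric predictors we replace the factor of two by the sharp inequalities

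$$\frac{2M}{M+Q}\,c_{uni}\;\le\;c_{ada}\;\le\;\frac MQ\,c_{uni}$$

(Theorem 5). Fourth, we solve two versions of the problem with a growing number of tasks (Theorems 6 to 8). The result of [10] reappears as the case of two classes and $Q/M\to0$.

Several of our tools have a history. Two-stage lower bounds go back to coding theory [2, 12]. Weighted priority rules are known to optimise large-deviation rates in queues [13], and smoothed piecewise linear potentials are used in importance sampling [5]. Section 4.2 draws on Whittle's relaxation of a capacity constraint [15], and on the idea of giving extra samples only to rare atypical cases [9].

Section 2 defines the model and the policies. Section 3 treats a fixed number of tasks, and Section 4 a growing number. Section 5 concludes.

## 2. Preliminaries

There are $M$ tasks whose classes $y_i$ are independent and uniform on $\{1,\dots,K\}$, with $K\ge2$. Predictors $j=1,\dots,N$ arrive in turn. Predictor $j$ has a confusion matrix $P_j(x|k)>0$ over a finite label set $\mathcal X$, which is revealed on arrival. The matrices are independent copies of a random matrix $P$, and are independent of the classes. We assume that any two rows of $P$ differ with positive probability.

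Each predictor labels $Q\le M$ *distinct* tasks and leaves before the next one arrives. This session model is our formalisation of collisions; the description in [10] also lets sessions interleave. The label on task $i$ is a fresh draw $x_{ij}\sim P_j(\cdot|y_i)$. A policy may randomise, and may base each assignment on everything seen so far, including the current session. The average number of labels per task and the error are

$$R=\frac{NQ}{M},\qquad \mathrm{err}_N=\frac1M\sum_i\mathbb P(\hat y_i\ne y_i).$$

For $k\ne l$ and $a\in[0,1]$, define the random function

$$\phi_{kl}(a)=\sum_xP(x|k)^{1-a}P(x|l)^a. \tag{1}$$

It is log-convex and equals one at both endpoints. We call the population *symmetric* if, almost surely, all the $\phi_{kl}$ equal one function $\phi$. An example is the one-coin model, in which a predictor is right with a random probability $p$ and spreads its mistakes evenly. The model of [10] is the one-coin model with $K=2$.

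### 2.1. Aggregation method

Let $\ell_i\in\mathbb R^K$ have entries $\ell_{ik}=\sum_j\log P_j(x_{ij}|k)$, where the sum runs over the labels received by task $i$ so far. The posterior factorises over the tasks under any policy. Hence the Naïve Bayes rule $\hat y_i\in\arg\max_k\ell_{ik}$ minimises the error.

### 2.2. Collection policies

*Uniform allocation* (`UNI`) visits the tasks cyclically.

*Uncertainty sampling* (`US`) picks, among the tasks that the current predictor has not labelled, the one with the largest posterior probability of error. A label changes only the posterior of its own task, so `US` selects the $Q$ most uncertain tasks at the start of the session.

*Information gain maximisation* (`IG`) ranks the tasks by expected information gain instead.

*Weighted uncertainty sampling* (`WUS`) is the policy we propose. Given weights $a_{kl}\in(0,1)$, specified in Section 3.1, it selects the $Q$ tasks with the smallest weighted margin

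$$u(\ell_i)=\max_k\min_{l\ne k}a_{kl}(\ell_{ik}-\ell_{il}). \tag{2}$$

The outer maximum is attained at a most likely class, so $u\ge0$. The policy does not need to know $N$. All policies break ties by task number.

## 3. Fixed number of tasks

In this section $M$ and $Q$ are fixed and $N\to\infty$. We bound the error of every policy from below, show that `WUS` meets the bound, and then compare the policies.

### 3.1. Modelling a group of tasks as a random walk

The evidence on a single task depends on the policy in a complicated way. We therefore follow the *average* evidence on a group of $m$ tasks, to which a predictor can give at most $m\wedge Q=\min\{m,Q\}$ labels. Draw $P$, then draw $m\wedge Q$ independent labels $x_r$ from $P(\cdot|k)$, and put

$$\zeta^m_{kl}=\frac1m\sum_{r=1}^{m\wedge Q}\log\frac{P(x_r|k)}{P(x_r|l)},\qquad h^m_{kl}(a)=-\log\mathbb E\,e^{-a\zeta^m_{kl}}=-\log\mathbb E\big[\phi_{kl}(a/m)^{m\wedge Q}\big]. \tag{3}$$

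We will show that the optimal exponent per predictor is

$$\Gamma=\min_{k\ne l}\Gamma_{kl},\qquad\Gamma_{kl}=\max_{a\in[0,1]}\min_{1\le m\le M}h^m_{kl}(a). \tag{4}$$

The functions $h^m_{kl}$ are continuous and concave, and they are positive on $(0,1)$. Since $h^1_{kl}$ vanishes at both endpoints, the maximum is attained at some $a_{kl}\in(0,1)$. These maximisers are the weights of `WUS`. For a symmetric population we take them all equal.

**Lemma 1.** *We have $\min_mh^m_{kl}=\min\{h^1_{kl},h^M_{kl}\}$. Thus*

$$\Gamma=\min_{k\ne l}\max_{a\in[0,1]}\min\Big\{-\log\mathbb E\,\phi_{kl}(a),\;-\log\mathbb E\big[\phi_{kl}(a/M)^Q\big]\Big\}. \tag{5}$$

*Proof.* For $m\le Q$, log-convexity gives $\phi_{kl}(a/m)^m\le\phi_{kl}(a)$, so $h^m_{kl}\ge h^1_{kl}$. For $Q\le m\le M$, the value $h^m_{kl}(a)$ is a concave function of $1/m$. It is therefore at least $\min\{h^Q_{kl}(a),h^M_{kl}(a)\}$. □

We also need a version of the classical tilting argument.

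**Lemma 2.** *Let $\zeta^1,\dots,\zeta^M$ be random variables with $h^m(a)=-\log\mathbb Ee^{-a\zeta^m}$ finite on $[0,1]$. Suppose that $\min_mh^m$ attains its maximum $H$ over $[0,1]$ at an interior point. Then there are $m_1\ge m_2$ and $\beta\in[0,1]$ with the following property. If $Z$ is the sum of $\lfloor\beta N\rfloor$ copies of $\zeta^{m_1}$ and $N-\lfloor\beta N\rfloor$ copies of $\zeta^{m_2}$, all independent, then*

$$\mathbb E\min\{1,e^{-Z}\}\ge e^{-NH-O(\sqrt N)}.$$

*Proof.* Let $a$ be the interior maximiser. Among the indices with $h^m(a)=H$, the derivatives at $a$ cannot all be positive or all be negative. So two such indices, possibly equal, satisfy

$$\beta(h^{m_1})'(a)+(1-\beta)(h^{m_2})'(a)=0$$

for some $\beta\in[0,1]$. Change measure with density $e^{-aZ+NH}$. The summands remain independent, with means $(h^{m})'(a)$ and finite variances. Hence the new expectation satisfies $\tilde{\mathbb E}|Z|=O(\sqrt N)$. Finally,

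$$\mathbb E\min\{1,e^{-Z}\}\ge e^{-NH}\,\tilde{\mathbb E}e^{-|Z|}\ge e^{-NH-\tilde{\mathbb E}|Z|}.\qquad\square$$

### 3.2. Performance of an arbitrary policy

If two laws satisfy $d\mathbb P'/d\mathbb P=e^{-z}$, then every event $A$ obeys

$$\mathbb P(A)+\mathbb P'(A^c)\ge\mathbb E\min\{1,e^{-z}\}. \tag{6}$$

**Theorem 1.** *Uniformly over all policies and aggregators,*

$$\mathrm{err}_N\ge\exp\big(-N\Gamma-O(\sqrt N)\big).$$

*Proof.* Choose $(k,l)$ with $\Gamma_{kl}=\Gamma$, and apply Lemma 2 to the variables $\zeta^m_{kl}$. The first $\lfloor\beta N\rfloor$ sessions form phase 1 and the others form phase 2. In phase $r$ we watch a set $A_r$ of $m_r$ tasks.

After each session in phase $r$, we let the predictor label further tasks of $A_r$, in order of task number, until it has labelled exactly $m_r\wedge Q$ of them. These extra labels are hidden from the policy and the aggregator, so the error is unchanged. Let $z_i$ be the log-likelihood ratio of $k$ against $l$ from all labels on task $i$, including the extra ones.

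Take $A_1=\{1,\dots,m_1\}$. Let $A_2$ consist of the $m_2$ tasks in $A_1$ with the smallest $z_i$ at the end of phase 1. For each session, record the change in the average of $z_i$ over the watched set, and let $Z$ be the sum of these changes. Passing from $A_1$ to $A_2$ cannot increase the average. Therefore $\min_iz_i\le Z$ at the end.

Let $\mathbb P_0$ be the law of the enlarged experiment when every task has class $k$. Under $\mathbb P_0$, the labels that predictor $j$ gives to $A_r$ can be read from a list of independent draws from $P_j(\cdot|k)$, with a separate list for its other labels. Exactly the first $m_r\wedge Q$ entries of the former list are used, whatever the policy does. Thus $Z$ has the law described in Lemma 2.

Changing the class of task $i$ to $l$ multiplies the likelihood by $e^{-z_i}$. Each class vector has prior probability $K^{-M}$, so (6) gives

$$\mathrm{err}_N\ge\frac1{MK^M}\sum_i\mathbb E_0\min\{1,e^{-z_i}\}\ge\frac1{MK^M}\,\mathbb E_0\min\{1,e^{-Z}\}.$$

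Lemma 2 completes the proof. □

### 3.3. Performance of the `WUS` policy

We start with an inequality for a single session. Let $\mathbf e_k$ be the coordinate vectors of $\mathbb R^K$. For a distribution $\omega$ on ordered pairs $k\ne l$ and a number $\mu\in[0,1]$, define the probability vector

$$\gamma(\omega,\mu)=\sum_{k\ne l}\omega_{kl}\big[(1-\mu a_{kl})\mathbf e_k+\mu a_{kl}\mathbf e_l\big]. \tag{7}$$

**Lemma 3.** *Let $\mu_1\ge\dots\ge\mu_M\ge0$ sum to one, and let $\gamma_i=\gamma(\omega_i,\mu_i)$ for arbitrary $\omega_i$. Then*

$$\mathbb E\prod_{i=1}^Q\sum_x\prod_kP(x|k)^{\gamma_{ik}}\le e^{-\Gamma}.$$

*Proof.* The left side is an expectation of a sum of exponentials of linear forms, so it is jointly convex in $(\gamma_i)$. For fixed $(\mu_i)$, the vectors $\gamma_i$ are affine in $(\omega_i)$. We may thus assume that each $\omega_i$ is a point mass at some pair $(k_i,l_i)$.

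The $\gamma_i$ are then affine in $(\mu_i)$. Every ordered probability vector is a mixture of the uniform distributions on $\{1,\dots,m\}$, for $1\le m\le M$, so it suffices to treat these. Tasks with $i>m$ then contribute a factor of one. With $q=m\wedge Q$, Hölder's inequality gives

$$\mathbb E\prod_{i=1}^q\phi_{k_il_i}(a_{k_il_i}/m)\le\prod_{i=1}^q\exp\Big(-\frac1qh^m_{k_il_i}(a_{k_il_i})\Big)\le e^{-\Gamma}.\qquad\square$$

The next theorem allows a bounded perturbation of the margin, which will let us cover `US` as well. Write $d=\max_{x,k}\log(1/P(x|k))$.

**Theorem 2.** *Suppose that each predictor is assigned to the $Q$ tasks with the smallest $\tilde u(\ell_i)$, where $|\tilde u-u|\le b$ for a constant $b$. For every task $i$, every $N$ and every $s\ge\max\{1,b\}$,*

$$\mathbb P(\hat y_i\ne y_i)\le M^{s^2}e^{(M+1)s}\big(e^{-\Gamma}+\epsilon_s\big)^N, \tag{8}$$

*where $\epsilon_s=|\mathcal X|^M\,\mathbb E\min\{1,(MK+1)(1+d)^2/s\}$. Consequently every such policy, and in particular `WUS`, satisfies*

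$$\mathrm{err}_N=e^{-N\Gamma+o(N)}.$$

*If $\mathbb Ed^2<\infty$, the remainder is $O(N^{2/3})$.*

*Proof.* We construct a potential whose gradient has the form (7).

*Step 1: smoothing.* Let $v(\ell)=\max_k\ell_k$. Outside finitely many hyperplanes, a point $\ell\in\mathbb R^K$ has a unique largest coordinate $k$ and a unique minimiser $l$ in (2). At such a point $\nabla v=\mathbf e_k$ and $\nabla u=a_{kl}(\mathbf e_k-\mathbf e_l)$. Also, by (2),

$$|u(\ell+\delta)-u(\ell)|\le\max_k\delta_k-\min_k\delta_k. \tag{9}$$

Let $\xi$ be uniform on $[0,s]^K$, and put $\bar v(\ell)=\mathbb Ev(\ell+\xi)$ and $\bar u(\ell)=\mathbb Eu(\ell+\xi)$. Then $v\le\bar v\le v+s$ and $|\bar u-u|\le s$. Let $\omega(\ell)$ be the distribution of the pair $(k,l)$ at $\ell+\xi$. It is continuous in $\ell$, so $\bar v$ and $\bar u$ are continuously differentiable. For $\boldsymbol\ell=(\ell_1,\dots,\ell_M)$ define

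$$G(\boldsymbol\ell)=\sum_i\bar v(\ell_i)+s^2\log\sum_ie^{-\bar u(\ell_i)/s^2}.$$

Differentiation gives $\nabla_iG=\gamma(\omega(\ell_i),\bar\mu_i)$, where $\bar\mu(\boldsymbol\ell)$ is the probability vector proportional to $e^{-\bar u(\ell_i)/s^2}$.

*Step 2: the potential controls the error.* Given the matrices, a sequence of labels determines all the assignments. Its probability under the class vector $y$ is $\exp(\sum_i\ell_{iy_i})$. Let

$$V_n=\mathbb E\sum_{\text{labels}}e^{G(\boldsymbol\ell)},$$

where the sum runs over all label sequences of the first $n$ sessions and the expectation is over the matrices. Since $\bar u\ge0$, we have $V_0\le e^{Ms}M^{s^2}$.

If $y_i\ne\hat y_i$, then $\ell_{iy_i}\le v(\ell_i)-u(\ell_i)$, because the weights are below one. For such $y$,

$$\sum_{i'}\ell_{i'y_{i'}}\le\sum_{i'}v(\ell_{i'})-u(\ell_i)\le G(\boldsymbol\ell)+s.$$

Averaging over $y$ yields $\mathbb P(\hat y_i\ne y_i)\le e^sV_N$.

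*Step 3: one session.* Fix the current state $\boldsymbol\ell$. Let $\mu$ be the probability vector proportional to $e^{-\tilde u(\ell_i)/s^2}$, and put $\gamma_i=\gamma(\omega(\ell_i),\mu_i)$. The policy selects the $Q$ largest entries of $\mu$. Neither this selection nor the $\gamma_i$ depend on the new matrix.

A selected task with label $x_i$ moves by $\delta_i=(\log P(x_i|k))_k\in[-d,0]^K$. The other tasks have $\delta_i=0$. For $t\in[0,1]$ we have two estimates.

- By comparing two translated cubes, the total variation distance between $\omega(\ell_i+t\delta_i)$ and $\omega(\ell_i)$ is at most $Kd/s$.
- By (9), $|\bar u(\ell_i+t\delta_i)-\tilde u(\ell_i)|\le2s+d$. Hence $\|\bar\mu(\boldsymbol\ell+t\boldsymbol\delta)-\mu\|_1\le(2s+d)/s^2$. Indeed, the derivative of the softmax map in a direction $w$ has 1-norm equal to a mean absolute deviation of $w$, which is at most $\|w\|_\infty$.

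The product $\langle\gamma(\omega,\mu_i),\delta_i\rangle$ is $d$-Lipschitz in $\mu_i$, and $d$-Lipschitz in $\omega$ for the total variation distance. Integrating the gradient along the segment therefore gives

$$\Big|G(\boldsymbol\ell+\boldsymbol\delta)-G(\boldsymbol\ell)-\sum_i\langle\gamma_i,\delta_i\rangle\Big|\le\frac{MKd^2}s+\frac{d(2s+d)}{s^2}\le\frac{(MK+1)(1+d)^2}s.$$

Both the increment of $G$ and the linear term are non-positive, since the vectors (7) are non-negative. Their exponentials thus differ by at most the minimum of one and the right side. Summing over the new labels and applying Lemma 3, we obtain

$$\mathbb E\sum_{\text{new labels}}e^{G(\boldsymbol\ell+\boldsymbol\delta)-G(\boldsymbol\ell)}\le e^{-\Gamma}+\epsilon_s.$$

Hence $V_{n+1}\le(e^{-\Gamma}+\epsilon_s)V_n$, which proves (8).

Finally, $\epsilon_s\to0$ by bounded convergence. Letting $N\to\infty$ and then $s\to\infty$, and using Theorem 1, gives the exponent. If $\mathbb Ed^2<\infty$, take $s=N^{1/3}$. □

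Theorems 1 and 2 use the constancy of $Q$ only in the application of Hölder's inequality, which is unnecessary for a symmetric population. For such populations, formula (4) therefore remains exact when the pairs $(P_j,Q_j)$ are independent draws from any joint distribution of matrices and workloads.

### 3.4. Performance of the `UNI`, `US` and `IG` policies

Let $C_{kl}=\max_ah^1_{kl}(a)$. The maximiser $\theta_{kl}\in(0,1)$ is unique, because $\zeta^1_{kl}$ is not constant, and it satisfies $\theta_{lk}=1-\theta_{kl}$. Put

$$c_{uni}=\min_{k\ne l}C_{kl},\qquad c_{ada}=\frac MQ\,\Gamma. \tag{10}$$

Applying Theorems 1 and 2 to a single task shows that `UNI` has error $e^{-c_{uni}R+o(R)}$. This is the familiar Chernoff exponent (compare [6]), and for binary one-coin predictors it is the constant used in [10]. On the same scale, the best exponent of any policy is $c_{ada}$.

**Theorem 3.** *For every symmetric population and all $K$, $M$ and $Q$, the `US` policy attains $c_{ada}$. In the binary one-coin model, so does `IG`.*

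*Proof.* Let $\Delta$ be the gap between the two largest log-likelihoods of a task, and let $O$ be its posterior odds of error. Then

$$e^{-\Delta}\le O\le(K-1)e^{-\Delta}. \tag{11}$$

With all weights equal to $a$, we have $u=a\Delta$. The `US` policy ranks the tasks by $\tilde u=-a\log O$, so Theorem 2 applies with $b=\log(K-1)$.

In the binary one-coin model with $p\ne1/2$, the information gain is strictly decreasing in the absolute log-odds [10, Theorem 6 and its proof]. Predictors with $p=1/2$ do not change the posterior. So `IG` has the same error as `US`. □

Without symmetry, the weights cannot be dropped.

**Theorem 4.** *There is a population with $K=3$ for which `US` does not attain $c_{ada}$, already when $M=2$ and $Q=1$.*

*Proof.* Give every predictor the matrix

$$P=\begin{pmatrix}*&\varepsilon^3&\varepsilon^2\\ \varepsilon^3&*&\varepsilon^9\\ \varepsilon^9&\varepsilon^9&*\end{pmatrix},$$

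whose rows are indexed by the class and sum to one. Let $T=\log(1/\varepsilon)$ be large. Up to bounded terms, $h^1_{31}(a)=h^1_{13}(1-a)=T\min\{2a,9(1-a)\}$, and every other pair has $h^1_{kl}(a)\ge3T\min\{a,1-a\}$. In (5), use $a=9/10$ for $(3,1)$, $a=1/2$ for $(1,3)$, and $a=2/3$ otherwise. This gives $\Gamma\ge\frac9{10}T-O(1)$.

Now let $y=(3,1)$ and consider the following run of `US`. Task 1 always returns label 3. Task 2 returns label 2 on its first $n$ queries and label 1 on its next $n$. The gap of task 1 grows without bound as it is queried, so the last of these $2n$ queries occurs at a finite time $N_n$. At that time task 2 is misclassified, because $P(2|2)>P(1|1)$.

Each label on task 1 adds at most $2T$ to its gap. After $n$ labels, task 2 has gap at least $(3T-1)n$. By (11), it is queried again only when the gap of task 1 is at least $(3T-1)n-\log2$. Hence

$$N_n\ge2n+\frac{(3T-1)n-\log2}{2T}.$$

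Given $y$, the run has probability at least $\varepsilon^{3n}2^{-N_n}$. Thus $\liminf_N-N^{-1}\log\mathrm{err}_N\le\frac67T+O(1)$, which is below $\Gamma$ for large $T$. □

### 3.5. Policy comparison

We can now give the sharp form of the comparison between adaptive and uniform collection.

**Theorem 5.** *Let $\rho=Q/M$. For every population,*

$$\min_{k\ne l}\frac{C_{kl}}{\rho+(1-\rho)\theta_{kl}}\le c_{ada}\le\frac{c_{uni}}\rho. \tag{12}$$

*In particular, $c_{ada}>c_{uni}$ if and only if $Q<M$. For every symmetric population,*

$$\frac{2M}{M+Q}\le\frac{c_{ada}}{c_{uni}}\le\frac MQ. \tag{13}$$

*For all $M$ and $Q$, both constants in (13) are best possible within the binary one-coin model. Without symmetry, the ratio can be arbitrarily close to one.*

*Proof.* The upper bound in (12) follows from $\Gamma_{kl}\le C_{kl}$.

For the lower bound, fix a pair and omit its subscripts. Put $t=\rho+(1-\rho)\theta$ and $a=\theta/t\in[\theta,1)$. By concavity,

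$$h^1(a)\ge\frac{1-a}{1-\theta}\,C=\frac{\rho C}t.$$

Since $tM\ge Q\ge1$, log-convexity gives $\phi(a/M)^Q\le\phi(\theta)^{\rho/t}$. As $\rho/t\le1$, Jensen's inequality then gives $h^M(a)\ge\rho C/t$. Lemma 1 proves (12). For a symmetric population $\theta_{kl}=1/2$, which proves (13).

For sharpness, fix $\theta\in[1/2,1)$ and take identical binary predictors with

$$P(1|2)=e^{-T/\theta},\qquad P(2|1)=e^{-T/(1-\theta)},\qquad T\to\infty. \tag{14}$$

Then $h^1_{12}(a)=T\min\{a/\theta,(1-a)/(1-\theta)\}+O(1)$, so $c_{uni}=T+O(1)$. The slope of $h^1_{12}$ at zero is the Kullback-Leibler divergence of the first row from the second, which is at most $T/\theta$. Hence $h^M_{12}(a)\le\rho aT/\theta$. By (5),

$$\Gamma\le\frac{\rho T}{\rho+(1-\rho)\theta}+O(1),$$

uniformly in $M$. Taking $\theta=1/2$ shows that the lower constant in (13) is sharp. Taking $\theta$ close to one proves the last claim.

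Finally, let half of the predictors have accuracy $1/2$ and the others accuracy $p\to1$. Both $h^1(1/2)$ and $h^M(1/2)$ tend to $\log2$, so the ratio tends to $M/Q$. □

Thus doubling is not guaranteed at any finite $M$, and it is impossible when $Q>M/2$.

Formula (5) also reveals a saturation point. A symmetric population has $\Gamma=c_{uni}$ exactly when $\mathbb E[\phi(1/(2M))^Q]\le\mathbb E\phi(1/2)$. From that workload onwards, `US` has the same exponent per predictor as if every predictor labelled every task.

The lower guarantee in (13) survives when accuracies are only estimated, provided that $Q$ divides $M$. Suppose that we see only a test record for each one-coin predictor, and use its posterior mean accuracy $\hat p$. Split the tasks into $Q$ blocks of size $M/Q$, and run `US` separately in each block with one label per predictor. Within a block, the labels follow our model exactly, with accuracy $\hat p$. Theorems 3 and 5 then give at least $2M/(M+Q)$ times the uniform exponent $-\log\mathbb E[2\sqrt{\hat p(1-\hat p)}]$. This extends Theorem 13 of [10], for posterior means, to finitely many tasks with collisions.

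## 4. Growing number of tasks

We now let $M\to\infty$ and $R\to\infty$ with $Q/M\to\rho$. The factor $K^{-M}$ in the proof of Theorem 1 is no longer harmless, so different lower bounds are needed. We write $\mathrm{err}^*$ for the smallest error of any policy.

### 4.1. Performance with symmetric predictors

Let $D=-\phi'(0)$ be the random Kullback-Leibler divergence between two rows of $P$, and assume that $\mathbb ED<\infty$. Define $c_\infty(0)=\mathbb ED$ and, for $\rho>0$,

$$c_\infty(\rho)=\frac{H(\rho)}\rho,\qquad H(\rho)=\max_{a\in[0,1]}\min\big\{h^1(a),\,-\log\mathbb Ee^{-a\rho D}\big\}. \tag{15}$$

**Theorem 6.** *For a symmetric population and any $\rho\in[0,1]$, we have $-R^{-1}\log\mathrm{err}^*\to c_\infty(\rho)$, whatever the relative growth of $M$ and $R$. Running `US` separately on blocks of bounded size comes arbitrarily close to this exponent.*

*Proof.* *Upper bound on the error.* Cover the tasks by blocks of a fixed size $M'$, filling the last block with simulated tasks. Write $\Gamma(M',Q')$ for (4) with parameters $M'$ and $Q'$.

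If $\rho>0$, choose $Q'$ with $Q'/M'<\rho$. Eventually every predictor can give $Q'$ labels to every block. We do so and ignore the spare labels. By Theorem 3, the exponent per predictor is at least $\Gamma(M',Q')$. As $M'\to\infty$ and $Q'/M'\to\rho$, we have $\phi(a/M')^{Q'}\to e^{-a\rho D}$. Bounded convergence and (5) give $\liminf\Gamma(M',Q')\ge H(\rho)$.

If $\rho=0$, visit the blocks cyclically, with each predictor giving one label to each of $Q$ consecutive blocks. Every block meets $(1+o(1))RM'$ distinct predictors. For any $a\in(0,1)$, the exponent on the scale $R$ is at least

$$M'\Gamma(M',1)\ge\min\{M'h^1(a),\,M'h^1(a/M')\}.$$

The right side tends to $a\,\mathbb ED$ as $M'\to\infty$. Now let $a\to1$.

*Lower bound on the error.* Let $I$ be a uniformly random task. For some $n\le N$, let the last $N-n$ predictors label all tasks, with the extra labels hidden from the policy. Consider the log-likelihood ratio on task $I$ of its true class against the cyclically next class. Write it as $z+S$, where $z$ comes from the first $n$ predictors.

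By symmetry, $S$ is a sum of $N-n$ independent copies of $\zeta^1$, independent of the first $n$ sessions. Averaging (6) over $I$ and the classes gives

$$2\,\mathrm{err}_N\ge\mathbb E\min\{1,e^{-z-S}\}. \tag{16}$$

Condition on the first $n$ matrices. Each label of predictor $j$ contributes $D_j$ in expectation to the ratio of its task, so $z$ has mean $Y=(Q/M)\sum_{j\le n}D_j$. Moreover, $e^{-z}$ has mean one, so the positive part $z^+$ has mean at most $Y+1$.

For $\rho=0$, take $n=N$. Jensen's inequality in (16) gives $2\,\mathrm{err}_N\ge e^{-R\,\mathbb ED-1}$, as required.

For $\rho>0$, fix $\eta>0$ and put $\rho'=(1+2\eta)\rho$. By Markov's inequality, $z\le(1+\eta)(Y+1)$ with conditional probability at least $\eta/(1+\eta)$. Eventually $(1+\eta)Q/M\le\rho'$, and then

$$2\,\mathrm{err}_N\ge\frac{\eta e^{-1-\eta}}{1+\eta}\,\mathbb E\min\Big\{1,\exp\Big(-\rho'\sum_{j\le n}D_j-S\Big)\Big\}.$$

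Apply Lemma 2 to the two variables $\zeta^1$ and $\rho'D$. It supplies an $n$ for which the last expectation is at least $e^{-NH(\rho')-O(\sqrt N)}$. By concavity, $H(\rho')\le(1+2\eta)H(\rho)$. Let $\eta\to0$. □

For binary one-coin predictors, $c_\infty(0)=\mathbb E[(2p-1)\log(p/(1-p))]$, which is the adaptive constant of [10].

### 4.2. Performance with biased predictors and hidden difficulty

With many tasks, a policy can save labels on easy tasks and spend them on hard ones. To study this, we let all predictors share one positive matrix $P$ with distinct rows, and we enlarge the model of the tasks.

Each task now has an independent hidden *state* $y_i\in\{1,\dots,K\}$, drawn from a known positive prior $\pi$. The aim is to recover its class $\chi(y_i)$, for a non-constant map $\chi$. For instance, a state may be a class together with a difficulty level. Let $\mathcal E$ be the set of pairs $(k,l)$ with $\chi(k)\ne\chi(l)$.

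Write $P_k=P(\cdot|k)$, $h_{kl}=-\log\phi_{kl}$ and $D_{gk}=\mathrm{KL}(P_g\|P_k)$. The Gibbs variational formula states that

$$h_{kl}(a)=\min_\nu\big\{(1-a)\mathrm{KL}(\nu\|P_k)+a\,\mathrm{KL}(\nu\|P_l)\big\}\le(1-a)D_{gk}+aD_{gl}. \tag{17}$$

For $\tau,r\ge0$, define

$$U_g(\tau,r)=\min_{(k,l)\in\mathcal E}\max_{a\in[0,1]}\big\{\tau[(1-a)D_{gk}+aD_{gl}]+r\,h_{kl}(a)\big\}.$$

This measures the protection of a task that has received $\tau N$ labels typical of state $g$, when $rN$ predictors are still to come. It is continuous, non-decreasing and positively homogeneous in $(\tau,r)$, and unbounded in $\tau$.

**Theorem 7.** *Let $Q/M\to\rho\in(0,1]$ and $M/N\to\infty$. Then $-N^{-1}\log\mathrm{err}^*$ converges to*

$$\Lambda=\min_{t\in[0,1]}\;\max_{\tau_g\ge0,\ \sum_g\pi_g\tau_g\le\rho t}\;\min_gU_g(\tau_g,1-t). \tag{18}$$

*Proof.* Fix $\eta\in(0,1)$.

*Lower bound on the error.* Let $t$ attain the minimum in (18) and put $n=\lfloor tN\rfloor$. Let $I$ be a uniformly random task, and let $\mathbb P_g$ be the law of the experiment given $y_I=g$. Let $L$ be the number of labels that $I$ receives in the first $n$ sessions, and put $\tau_g=(1+\eta)\mathbb E_gL/N$.

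Eventually $\sum_g\pi_g\tau_g\le(1+\eta)^2\rho t$. By homogeneity and monotonicity, some state $g$ satisfies $U_g(\tau_g,1-t)\le(1+\eta)^2\Lambda$. Let $(k,l)$ attain the minimum in $U_g(\tau_g,1-t)$.

Markov's inequality gives $\mathbb P_g(L\le\tau_gN)\ge\eta/2$. Under $\mathbb P_g$, the labels on $I$ can be read from a list of independent draws from $P_g$. By Kolmogorov's maximal inequality, with probability tending to one, the first $N$ partial sums of their log-likelihood ratios all lie within $\eta N$ of their means. So, with probability at least $\eta/3$ for large $N$, the ratios of $g$ against $k$ and $l$ after $n$ sessions satisfy

$$z_{gk}\le N(\tau_gD_{gk}+\eta),\qquad z_{gl}\le N(\tau_gD_{gl}+\eta).$$

Let all remaining predictors label $I$, again hiding the extra labels. Apply (6) to $\mathbb P_k$ and $\mathbb P_l$, restricted to the event above. This gives

$$\mathrm{err}_N\ge\frac{\eta\,\pi_{\min}}3\,e^{-\eta N}\sum_{x\in\mathcal X^{N-n}}\min\big\{e^{-N\tau_gD_{gk}}P_k^{N-n}(x),\;e^{-N\tau_gD_{gl}}P_l^{N-n}(x)\big\}.$$

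Under $P_k$, the sequences of length $r$ with a given empirical distribution $\nu$ have total probability at least $(r+1)^{-|\mathcal X|}e^{-r\mathrm{KL}(\nu\|P_k)}$ [3, Theorem 11.1.4]. The sum is therefore at least $e^{-NW-o(N)}$, where

$$W=\min_\nu\max_{k'\in\{k,l\}}\big\{\tau_gD_{gk'}+(1-t)\mathrm{KL}(\nu\|P_{k'})\big\}.$$

The minimax theorem and (17) give $W=U_g(\tau_g,1-t)$. Letting $\eta\to0$ shows that no exponent exceeds $\Lambda$.

*A feasible schedule.* Let $\tau_g(t)$ be the least $\tau\ge0$ with $U_g(\tau,1-t)\ge\Lambda$. By (18), $\sum_g\pi_g\tau_g(t)\le\rho t$, and in particular $\tau_g(0)=0$. By (17), $U_g(\tau+\delta,r-\delta)\ge U_g(\tau,r)$ for $0\le\delta\le r$. Thus each $\tau_g$ is non-decreasing and 1-Lipschitz.

Consider the arrays $q_g(j)\in[0,1]$, with loads $\lambda_j=\sum_g\pi_gq_g(j)$, that satisfy

$$\sum_{j\le n}q_g(j)\ge N\tau_g(n/N),\qquad\sum_{j\le n}\lambda_j\le\rho n\qquad\text{for all }g\text{ and }n\le N. \tag{19}$$

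The increments of $N\tau_g(n/N)$ form one such array. By compactness, we may choose one that minimises $\sum_jj\lambda_j$. We claim that it has $\lambda_j\le\rho$ for every $j$.

Suppose that $\lambda_j>\rho$. By (19) there is a last index $i<j$ with $\lambda_i<\rho$, and the second constraint is strict for $i\le n<j$. Since $\lambda_i<\lambda_j$, some $g$ has $q_g(i)<q_g(j)$. Moving a small amount from $q_g(j)$ to $q_g(i)$ preserves all constraints and lowers the objective. This contradiction proves the claim.

*The policy.* Each task requests labels independently of the others. We prepend $\lceil\sqrt N\rceil$ sessions, which does not affect the exponent. In these sessions the task requests a label with probability $\rho/2$. It then forms a maximum likelihood guess $g$ of its state, which is correct with probability $1-o(1)$.

In session $j=1,\dots,N$ it requests a label with probability $(1-\eta)q_g(j)$. Let $z_{gk}(n)$ be the log-likelihood ratio of $g$ against $k$ from sessions $1,\dots,n$. The task raises an alarm at the first $n$ for which some $k$ has

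$$z_{gk}(n)<(1-\eta)D_{gk}\sum_{j\le n}q_g(j)-\eta N.$$

After an alarm it requests a label in every session. At the end it reports the class of the maximum likelihood state, computed from sessions $1,\dots,N$.

If the guess is correct, Kolmogorov's inequality shows that an alarm has probability $o(1)$. For large $N$, a task therefore makes a request in any given session with probability at most $(1-\eta/2)\rho$. By Hoeffding's inequality, the probability that some session has more than $Q$ requests is at most $2Ne^{-\kappa M}$, for a constant $\kappa>0$. This is negligible, because $M/N\to\infty$. We may thus analyse the process in which all requests are granted. Spare labels are ignored.

*Upper bound on the error.* Fix the guess $g$, and let $\sigma$ be the alarm time, or $N$ if there is none. The increments are bounded, so on $\{\sigma=n\}$ every $k$ satisfies

$$z_{gk}(n)\ge(1-\eta)N\tau_g(n/N)D_{gk}-\eta N-O(1).$$

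Let the true state be $k$, and let $(k,l)\in\mathcal E$. Apply Markov's inequality to the $a$-th power of the final likelihood ratio of $l$ against $k$, and change measure to state $g$ up to time $n$. The probability that $\sigma=n$ and that state $l$ is chosen is then at most

$$\mathbb E_g\big[e^{-(1-a)z_{gk}(n)-az_{gl}(n)};\,\sigma=n\big]\,e^{-(N-n)h_{kl}(a)}.$$

For the best $a$, the definition of $\tau_g$ bounds this by $\exp(-(1-\eta)N\Lambda+\eta N+O(1))$. Sum over $n$, $g$, $k$ and $l$, and let $\eta\to0$. □

### 4.3. Policy comparison

**Theorem 8.** *In the setting of Theorem 6,*

$$c_\infty(\rho)\ge\frac2{1+\rho}\,c_{uni},$$

*and $c_\infty(\rho)<c_\infty(0)$ for every $\rho>0$. In the setting of Theorem 7 with two equally likely states, $\Lambda/\rho\ge2c_{uni}/(1+\rho)$ for every confusion matrix.*

*Proof.* The first inequality follows by applying (13) to the blocks in the proof of Theorem 6. For the second, the maximiser $a$ in (15) is below one, and Jensen's inequality gives $H(\rho)\le a\rho\,\mathbb ED$.

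For the last claim, (17) gives

$$U_g(\tau,r)\ge(\tau+r)c_{uni},\qquad U_1(\tau,r)\ge\tau D_{12}\ge\frac{\tau c_{uni}}{\theta_{12}},\qquad U_2(\tau,r)\ge\frac{\tau c_{uni}}{\theta_{21}}.$$

In (18), use either $\tau_1=\tau_2=\rho t$ or $(\tau_1,\tau_2)=2\rho t(\theta_{12},\theta_{21})$. This yields

$$\Lambda\ge c_{uni}\min_t\max\{1-(1-\rho)t,\;2\rho t\}=\frac{2\rho}{1+\rho}\,c_{uni}.\qquad\square$$

For symmetric predictors, collisions therefore leave the optimal exponent unchanged if and only if $Q=o(M)$.

For biased predictors, the order of the limits matters. Fix $\rho<1$. The matrices (14) can make the gain arbitrarily close to one for every fixed $M$ with $Q/M=\rho$. The same matrices give a gain of at least $2/(1+\rho)$ once $M$ grows faster than $N$.

## 5. Conclusions

We determined the optimal error exponent of data collection for any fixed number of multi-class tasks with collisions, and showed that weighted uncertainty sampling attains it. For symmetric predictors no weights are needed, and the factor of two in [10] becomes the sharp factor $2M/(M+Q)$. With a growing number of tasks, we found the optimum for symmetric populations, and for identical predictors on tasks of hidden difficulty.

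Some questions remain open. Our many-task formulas do not cover populations that are both biased and heterogeneous, and Theorem 6 concerns `US` run on blocks rather than on all tasks at once. For estimated accuracies with $Q>1$, we proved a guarantee but not the exact optimum. Finally, predictors whose sessions interleave may lead to different exponents.
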